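# Overidentifying Quantile Local Projections: A Square-Root Law and Its Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile local projections measure how current conditions shift a quantile of cumulative growth over the next $h$ periods. Suppose that growth and its predictors follow a stable VAR, driven by i.i.d. shocks with a smooth distribution and all moments, and let $h\to\infty$ with $h=o(\sqrt T)$. The quantile regression slope then has asymptotic variance of order $h/T$. This paper shows that one extra lag, used as an instrument, lowers the order to $\sqrt h/T$ and gives standard Wald inference. For Gaussian shocks, no procedure that relies only on the conditional quantile restriction has a better rate, and I obtain the exact semiparametric efficiency bound. If also $h=O(T^\gamma)$ with $\gamma<2/5$, GMM with finitely many instruments is valid under local alternatives and comes arbitrarily close to the bound. For the median of a Gaussian random walk, $T$ times the variance is asymptotically $\pi h/2$ for quantile regression and $2\sqrt{2h}$ with one extra lag. The bound is at least $\sqrt{2h}$.

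## 1. Introduction

Local projections (LPs; Jordà, 2005) are often applied to quantiles of future outcomes. In the growth-at-risk literature, for example, growth over the next $h$ periods is regressed on current conditions by quantile regression (Koenker and Bassett, 1978; Adrian, Boyarchenko and Giannone, 2019). The outcomes overlap, so these estimates are about as precise as if there were only $T/h$ observations.

Guo, Wang and Xu (2026) show that overlap can be exploited in mean regressions. For a unit-root AR(1) and a fixed horizon, one extra lag used as an instrument lowers the asymptotic variance of the lag-augmented LP from $h$ to $2-1/h$. This raises two questions. Does a gain of this kind exist beyond linear moment conditions? And how much information do overlapping data contain, if every estimator is allowed?

This paper answers both questions for quantile LPs at long horizons, around a VAR with i.i.d. shocks. Let $f_h\asymp h^{-1/2}$ be the density of the $h$-step forecast error at the quantile of interest.

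1. Quantile regression has variance of order $1/(Tf_h^2)$. One extra lag gives variance of order $1/(Tf_h)$, for $h\to\infty$ and $h=o(\sqrt T)$ (Proposition 1 and Theorem 1).
2. At a Gaussian VAR, the efficiency bound is $V^*/(Tf_h)$, where $V^*$ is positive definite and is the same for all quantiles (Theorem 2). The bound is not confined to GMM estimators. In particular, the bounded variance found for means is impossible for quantiles.
3. The Gaussian bound is sharp. For $h=O(T^\gamma)$ with $\gamma<2/5$, it is approached by GMM with a fixed dictionary of instruments (Theorem 3).

The rate has a simple source. Two adjacent quantile scores differ only when the forecast error crosses its quantile, and this happens about $Tf_h$ times. Differenced instruments use these crossings, so the effective sample size rises from $T/h$ to $T/\sqrt h$. Conversely, a conditional quantile can be moved by altering the data only near the crossings, so no method can do better.

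The main work is in the constant. A perturbation at one date affects $h$ overlapping restrictions, and all of them must continue to hold exactly.

**Literature.** Guo, Wang and Xu (2026) is the closest work and supplies the idea of overidentifying an LP with extra lags. Their theory concerns means at fixed horizons and has no lower bound over general estimators. Montiel Olea and Plagborg-Møller (2021) and Xu (2026) allow growing horizons in least-squares LPs, and Xu also proves efficiency at a given horizon. Gao, Liu and Peng (2026) is a recent treatment of quantile projections.

Optimal instruments for multiperiod restrictions at a fixed horizon are studied by Hansen (1985), Hansen, Heaton and Ogaki (1988), Anatolyev (2003), and West, Wong and Anatolyev (2009). Those bounds are for the GMM class. Chamberlain (1987) gives the semiparametric bound for independent data, and Komunjer and Vuong (2010) treat one-step conditional quantiles of time series. I know of no earlier optimal rate or bound for overlapping quantile restrictions with a growing horizon.

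Several devices are borrowed. Differenced instruments for an equation in levels appear in Arellano and Bover (1995). Conditioning on future shocks to simplify LP scores is used by Montiel Olea and Plagborg-Møller (2021). Rounding a preliminary estimator is Le Cam's device, and efficiency among median-unbiased estimators follows Pfanzagl (1970). Fourth-root rates also arise from level crossings in local-time estimation (Jacod, 1998).

**Outline.** Section 2 defines the estimator and Section 3 gives an example. Section 4 develops inference, and Section 5 gives the efficiency bound. Proofs are in the appendices.

**Notation.** Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\|\cdot\|=\|\cdot\|_2$. Let $\mathcal F_t=\sigma(y_s:s\le t)$, $E_t=E(\cdot\mid\mathcal F_t)$ and $\Delta=1-L$. LRV denotes long-run variance, $\nu_1$ is the first unit vector, and $\phi,\Phi$ are the standard normal density and distribution function. The constants $C<\infty$ and $\varrho\in(0,1)$ may change between lines but do not depend on $T$ or $h$.

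## 2. Overidentified quantile local projections

### 2.1. Model and target parameter

Let $y_t\in\mathbb R^K$, with first element the growth rate of the outcome. Put
$$Y_{t,p}=(y_t',\dots,y_{t-p+1}')',\qquad x_t=Y_{t,p},\qquad w_t=\sum_{j=1}^h y_{1,t+j}.$$
The researcher observes $y_1,\dots,y_T$ and maintains only that
$$\Pr(w_t\le a+\beta'x_t\mid\mathcal F_t)=\tau,\qquad p\le t\le T-h.\tag{1}$$
The target is $\beta$. Its first $K$ elements are the quantile responses to $y_t$.

Procedures are evaluated at, and near, the following reference law $P$.

**Assumption 1 (Reference process).** The process $y_t$ is the stationary solution of $A(L)y_t=u_t$, where $A(L)=A_0-A_1L-\dots-A_dL^d$ and $\det A(z)\ne0$ for $|z|\le1$. The $u_t$ are i.i.d. with mean zero, variance $I_K$ and moments of all orders. For some $\gamma_0>0$, $|Ee^{i\lambda'u_t}|\le C|\lambda|^{-\gamma_0}$.

**Assumption 2 (Horizon).** The values $\tau\in(0,1)$ and $p\ge\max(d,1)$ are fixed, and $h=h_T\to\infty$ with $h=o(\sqrt T)$.

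The unit variance is a normalization, since $A_0$ is free. Write
$$A(L)^{-1}=\sum_j\Psi_jL^j,\qquad C_j=\sum_{i\le j}\Psi_i,\qquad c_j=C_j'\nu_1 .$$
Then $c_j\to c_\infty\ne0$ geometrically. Let $\sigma=|c_\infty|$. Under $P$,
$$w_t=\beta_h'x_t+e_t,\qquad e_t=\sum_{j=1}^hc_{h-j}'u_{t+j},$$
where $\beta_h$ is bounded in $h$. Hence (1) holds at $(a_h,\beta_h)$, where $a_h$ is the $\tau$-quantile of $e_t$.

Let $f=f_h$ be the density of $e_t$ at $a_h$. By Lemma A1,
$$f_h\sim\frac{\phi(\Phi^{-1}(\tau))}{\sigma\sqrt h},\qquad\text{so}\qquad r_T:=\sqrt{Tf_h}\asymp T^{1/2}h^{-1/4}.$$

### 2.2. Differenced instruments

Define the quantile score and the signed crossing indicator
$$\psi_t(a,b)=\tau-1\{w_t\le a+b'x_t\},\qquad \chi_t(a,b)=\psi_t(a,b)-\psi_{t+1}(a,b).$$
The arguments are omitted at $(a_h,\beta_h)$.

Call $Z_t$ *admissible* if it is a Lipschitz function of $Y_{t,q}$ for some fixed $q\ge p$. Restriction (1) implies $E[Z_t\chi_t]=0$. With sums over $q\le t<T-h$, let
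$$\bar g(a,b)=\frac1T\sum_tZ_t\chi_t(a,b),\qquad \widehat H=\frac1T\sum_tZ_t(x_t-x_{t+1})',\qquad H=E[\Delta Z_t\,x_t'].$$
By summation by parts, $\bar g$ is the sample moment of $\Delta Z_t\psi_t$, up to two end terms.

For estimation, $\operatorname{Var}(Z_t)$ must be nonsingular and $H$ must have full column rank. The *one-lag estimator* takes $Z_t=x_t$, so that its instrument $\Delta x_t$ uses one excluded lag. It meets both conditions, because $H+H'=\operatorname{Var}(\Delta x_t)$ is positive definite.

### 2.3. Implementation

Let $\varepsilon_0=h/\sqrt T$ and $\varepsilon_1=h^{3/5}/\sqrt T$. The estimator takes two Newton steps from quantile regression.

1. Compute the quantile regression $(\tilde a,\tilde\beta)$ of $w_t$ on $(1,x_t)$. Round each element to a multiple of $\varepsilon_0$, obtaining $(a^{(0)},\beta^{(0)})$. Set
$$\widehat f=(2T)^{-1}\sum_t1\{|w_t-a^{(0)}-\beta^{(0)\prime}x_t|\le1\}.$$
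2. Round $\beta^{(0)}+\widehat f^{-1}(\widehat H'\widehat H)^{-1}\widehat H'\bar g(a^{(0)},\beta^{(0)})$ to multiples of $\varepsilon_1$, obtaining $\beta^{(1)}$.
3. Split the dates into consecutive blocks of length $\lfloor\sqrt T\rfloor$. Let $\widehat N_k$ be the sum of $Z_t\chi_t(a^{(0)},\beta^{(1)})$ over block $k$. Set
$$\widehat\Omega=\frac1{T\widehat f}\sum_k\widehat N_k\widehat N_k',\qquad \widehat V=(\widehat H'\widehat\Omega^{-1}\widehat H)^{-1},$$
$$\widehat\beta=\beta^{(1)}+\widehat f^{-1}\widehat V\widehat H'\widehat\Omega^{-1}\bar g(a^{(0)},\beta^{(1)}).$$

The estimated variance of $\widehat\beta$ is $\widehat V/(T\widehat f)$.

## 3. Illustration with a random walk

Let $K=p=1$ and $y_t=u_t\sim N(0,1)$, so that the level of the outcome is a random walk. Take $\tau=1/2$. Then $f_h^2=1/(2\pi h)$, and the arcsine formula gives
$$\rho_h:=\operatorname{Corr}(\psi_t,\psi_{t+1})=\tfrac2\pi\arcsin(1-1/h).$$

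The moments $(u_t\psi_t,u_{t-1}\psi_t)$ have the same long-run variance as $(u_t\psi_t,u_t\psi_{t+1})$. The latter pair is serially uncorrelated, with variances $1/4$ and correlation $\rho_h$. The Jacobian of the moments is $-f_h(1,0)'$. By symmetry, they are uncorrelated with the intercept moment at all lags. The usual sandwich formula therefore gives the following values of $T$ times the variance.

| Slope instrument | Formula | $h=4$ | $h=12$ | $h=36$ |
|---|---|---|---|---|
| $y_t$ (quantile regression) | $\pi h/2$ | 6.3 | 18.8 | 56.5 |
| $y_t-y_{t-1}$ | $2h\arccos(1-1/h)$ | 5.8 | 9.9 | 17.0 |
| $(y_t,y_{t-1})$, optimally weighted | $(\pi h/2)(1-\rho_h^2)$ | 4.5 | 8.6 | 15.7 |

The last two rows are both asymptotic to $2\sqrt{2h}$. At long horizons, differencing thus captures the whole first-order gain from the extra lag.

For means, adjacent errors have correlation $1-1/h$, and the same calculation gives $2-1/h$. For quantiles, the jump in the score makes $1-\rho_h$ of order $h^{-1/2}$. Section 5 shows that no estimator can avoid the resulting loss.

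## 4. Long-horizon inference

### 4.1. A limit model for the crossings

The forecast error satisfies
$$e_{t+1}-e_t=\sum_{i=0}^{h-1}\nu_1'\Psi_iu_{t+h+1-i}-c_{h-1}'u_{t+1}.\tag2$$
For large $h$, its increments come from two distant groups of shocks, and its level has an almost flat density. This motivates the following construction.

Let $(u^*_t,y^*_t)$ be an independent copy of $(u_t,y_t)$, and define
$$D_t-D_{t-1}=y^*_{1,t}-c_\infty'u_t,\qquad \chi^*_t=1\{D_{t+1}\le0\}-1\{D_t\le0\}.$$
Let $\mu$ be the product of the law of $(u,u^*)$ and Lebesgue measure for $D_0$. This infinite measure is invariant under time shifts. For admissible $Z$, set
$$\Omega(Z)=\sum_{j\in\mathbb Z}\int(Z_0-EZ_0)(Z_j-EZ_0)'\,\chi_0^*\chi_j^*\,d\mu,\qquad V(Z)=\{H'\Omega(Z)^{-1}H\}^{-1}.$$
Lemmas A4 and A5 show that the series converges, and that $\Omega(Z)$ is nonsingular when $\operatorname{Var}(Z_t)$ is. Neither matrix depends on $\tau$.

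### 4.2. Limit distributions

**Proposition 1 (Quantile regression).** *Under Assumptions 1 and 2, with $\Sigma_x=\operatorname{Var}(x_t)$,*
$$\sqrt Tf_h(\tilde\beta-\beta_h)\xrightarrow{d}N\big(0,\ \tau(1-\tau)\Sigma_x^{-1}\operatorname{LRV}(x_t)\Sigma_x^{-1}\big).$$

The limiting covariance matrix has rank $K$, so the estimator converges at the rate $\sqrt{T/h}$.

Under $P$, all quantile slopes equal the mean slope. A quantile method should not rely on this equality, and the next definition makes that requirement precise.

**Definition.** A *local alternative* is a sequence $Q_T$ of laws of $(y_t)_{t\le T}$ that is contiguous to $P$ and satisfies (1) exactly at some $(a_T,\beta_T)$, with
$$a_T-a_h=O(h/\sqrt T),\qquad \beta_T-\beta_h=O(1/r_T).$$

Contiguity means that $P(E_T)\to0$ implies $Q_T(E_T)\to0$ for events $E_T\in\mathcal F_T$. A local alternative need not be linear, Markov or stationary.

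**Theorem 1 (Overidentified estimator).** *Let Assumptions 1 and 2 hold. Let $Z$ be admissible, with $\operatorname{Var}(Z_t)$ nonsingular and $H$ of full column rank.*

*(i) Under $P$,*
$$r_T(\widehat\beta-\beta_h)\xrightarrow{d}N(0,V(Z)),\qquad \widehat V\xrightarrow{p}V(Z),\qquad \widehat f/f_h\xrightarrow{p}1 .$$

*(ii) If $h=O(T^\gamma)$ for some $\gamma<2/5$, the same limits hold under every local alternative, with $\beta_T$ in place of $\beta_h$.*

Wald statistics for linear hypotheses on $\beta$ therefore have their usual chi-square limits in both cases.

## 5. The efficiency bound

Define $\mathcal I$ by
$$\delta'\mathcal I\delta=\sup_Z\big\{2E[\Delta Z_0\,x_0'\delta]-\Omega(Z)\big\},\tag3$$
where the supremum is over scalar admissible $Z$.

By Lemma A5 the supremum is finite. It is the squared norm of a linear functional that depends linearly on $\delta$, so it is a quadratic form. Restricting the supremum to combinations of the elements of a vector $Z$ gives $\delta'V(Z)^{-1}\delta$. Hence $\mathcal I$ is positive definite, and $V^*:=\mathcal I^{-1}$ satisfies $V^*\preceq V(Z)$.

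So far $V^*$ bounds only the estimators of Section 2. The main result is that it bounds all procedures.

**Theorem 2 (Efficiency bound).** *Let Assumptions 1 and 2 hold, with Gaussian $u_t$. For every $\delta$ there is a local alternative with $a_T=a_h$ and $\beta_T=\beta_h+\delta/r_T$ such that, under $Q_T$,*
$$\log\frac{dQ_T}{dP}\xrightarrow{d}N(J/2,J)\qquad\text{for some }J\le\delta'\mathcal I\delta .$$
*Consequently, for $\nu\ne0$, $s^2=\nu'V^*\nu$ and $k>0$, the following hold.*

*(a) There is a local alternative such that every estimator $\check\beta$ satisfies*
$$\liminf_T\max\Big\{P\big(r_T|\nu'(\check\beta-\beta_h)|\ge k\big),\ Q_T\big(r_T|\nu'(\check\beta-\beta_T)|\ge k\big)\Big\}\ge\Phi(-k/s).$$

*(b) If $\nu'\check\beta$ is asymptotically median unbiased under every local alternative, then*
$$\limsup_TP\big(r_T|\nu'(\check\beta-\beta_h)|<k\big)\le2\Phi(k/s)-1 .$$

*(c) If a confidence set for $\nu'\beta$ has asymptotic coverage at least $1-\alpha$ under every local alternative, then under $P$ it contains each of the false values $\nu'\beta_h\pm k/r_T$ with asymptotic probability at least $\Phi(\Phi^{-1}(1-\alpha)-k/s)$.*

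Part (a) shows that the one-lag estimator has the optimal rate, with no regularity condition on its competitors. Parts (b) and (c) give the constant.

To attain it, list without repetition the functions $\cos(\lambda'Y_{t,q})$ and $\sin(\lambda'Y_{t,q})$, for $q\ge p$ and nonzero rational $\lambda$ taken up to sign. Let $Z^{(m)}$ contain the first $m$ of them.

**Theorem 3 (Sharpness).** *Under Assumption 1 with Gaussian $u_t$, $V(Z^{(m)})\to V^*$ as $m\to\infty$.*

If Assumption 2 holds and $h=O(T^\gamma)$ with $\gamma<2/5$, Theorem 1(ii) applies to each $Z^{(m)}$. For a large enough fixed $m$, the estimator and its one-sided intervals then come within any given tolerance of the bounds in (b) and (c).

**Proposition 2 (Random walk).** *For the process of Section 3, $1/\sqrt\pi\le V^*\le V(x)=2/\sqrt\pi$.*

In this example the one-lag estimator is therefore at least 50% efficient at every quantile, while the efficiency of quantile regression tends to zero.

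**Remark 1 (Structure of the proof).** The least favorable alternatives displace the level of the series temporarily, at dates when $e_t$ is near $a_h$. A duality argument relates the smallest information cost of such a displacement to a supremum over all square-integrable instruments. A frequency cutoff then shows that differenced instruments achieve that supremum. A final monotone adjustment restores (1) exactly, at a cost that can be made arbitrarily small.

**Remark 2 (Scope).** As with mean LPs, the gain uses the exclusion of the extra lag from (1). The results do not cover near-unit-root predictors, conditionally heteroskedastic reference processes, or horizons of order $\sqrt T$ and beyond. The lower bound is proved only for Gaussian reference shocks. No simulations are reported.

## 6. Conclusion

Overidentification changes the convergence rate of long-horizon quantile LPs. Around a stable VAR with i.i.d. shocks, and for $h=o(\sqrt T)$, one extra lag lowers the variance from order $h/T$ to order $\sqrt h/T$. At Gaussian VARs this rate is optimal. For $h=O(T^\gamma)$ with $\gamma<2/5$, further differenced instruments also approach the optimal constant.

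---

## Appendix A. Proofs of Proposition 1 and Theorem 1

The following martingale central limit theorem (CLT) is used throughout (Hall and Heyde, 1980, Theorem 3.2). If a martingale difference array satisfies $E\max_kX_k^2\to0$, and $\sum_kX_k^2$ converges in probability to a constant $v$, then $\sum_kX_k\to_dN(0,v)$.

For $h\le\sqrt T$ we also have
$$T^{1/20}\sqrt{h/T}\le h^{-2/5}.\tag{A.1}$$

### A.1. Proof of Proposition 1

*A preliminary rate.* Fix $v$ and put $\pi_t=\varepsilon_0(1,x_t')v$. By the identity of Knight (1998), moving the parameter from $(a_h,\beta_h)$ by $\varepsilon_0v$ changes the quantile regression objective by
$$-\sum_t\pi_t\psi_t+\sum_t\int_0^{\pi_t}\big(1\{e_t\le a_h+z\}-1\{e_t\le a_h\}\big)dz .$$

Divide by $Tf\varepsilon_0^2\asymp h^{3/2}$. The first term is linear in $v$ with an $O_p(1)$ coefficient, because its summands are uncorrelated at lags $h$ and beyond.

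By Lemma A1(i), the conditional means in the second term sum to $\frac12v'\operatorname{diag}(1,\Sigma_x)v+o_p(1)$. By Lemma A2(ii), applied to the summands divided by $\varepsilon_0$, and by (A.1), the centered sum is $o_p(1)$.

Pointwise convergence in probability of convex functions is locally uniform (Pollard, 1991). Hence
$$|\tilde a-a_h|+|\tilde\beta-\beta_h|=O_p(\varepsilon_0).\tag{A.2}$$

*The slope.* Let $\Pi(a,v)=T^{-1/2}\sum_tx_t\psi_t\big(a,\beta_h+v/(f\sqrt T)\big)$. I claim that, for fixed $v$ and $M$,
$$\sup_{|a-a_h|\le M\varepsilon_0}|\Pi(a,v)-\Pi(a_h,0)+\Sigma_xv|=o_p(1).\tag{A.3}$$

Cover the range of $a$ by $O(\sqrt h)$ cells of width $\eta\sqrt{h/T}$. Replace $\Sigma_x$ by its consistent sample version. By Lemma A3, the error at each cell endpoint has second moment $O(f\varepsilon_0+T^{1/10}h/T)=o(h^{-1/2})$. A union bound handles the endpoints.

Within a cell, the oscillation of $\Pi$ is at most
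$$T^{-1/2}\sum_t|x_t|\,1\{e_t-v'x_t/(f\sqrt T)\in\text{cell}\}.$$
The conditional means sum to at most $C\eta T^{-1}\sum_t|x_t|$. By Lemma A2(ii), the centered sum obeys the same second-moment bound as before. Letting $\eta\downarrow0$ proves (A.3).

Put $\tilde v=f\sqrt T(\tilde\beta-\beta_h)$ and $v_0=\Sigma_x^{-1}\Pi(a_h,0)$. The latter is $O_p(1)$ by Lemma A2(i). The map $-\Pi(\tilde a,\cdot)$ is a subgradient of a convex function minimized at $\tilde v$. Thus $(\tilde v-v)'\Pi(\tilde a,v)\ge0$ for all $v$.

Apply this inequality and (A.3) at the point of a sufficiently large and fine finite grid that is nearest to $v_0+\eta\Sigma_x^{-1}(\tilde v-v_0)/|\tilde v-v_0|$. This gives $|\tilde v-v_0|\le C\eta$ with asymptotic probability arbitrarily close to one. Hence $\tilde v=v_0+o_p(1)$, and the last statement of Lemma A4 completes the proof. ∎

### A.2. Proof of Theorem 1

Subtracting a constant from $Z_t$ changes $\bar g$ and $\widehat H$ by $O_p(1/T)$, and each block sum by $O(1)$, because the sums telescope. These changes are negligible below. We may therefore assume $E_PZ_t=0$.

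A rounded estimator whose error is of the order of its mesh lies, with probability arbitrarily close to one, in a deterministic set of bounded size. Bounds in probability that hold along all deterministic sequences therefore apply to it.

*Part (i).* By (A.2), Lemma A1(i), Lemma A2(ii) with $\varepsilon=1$, and (A.1),
$$\widehat f/f=1+O_p(h^{-2/5}).$$
Also $\widehat H\to_pH$.

Take deterministic $(a,b)$ and $\varepsilon$ as in Lemma A3. That lemma and (A.1) give
$$f^{-1}\bar g(a,b)=f^{-1}\bar g(a_h,\beta_h)-\widehat H(b-\beta_h)+o_p(r_T^{-1})+O_p(h^{-2/5}\varepsilon).\tag{A.4}$$
The first term on the right is $O_p(r_T^{-1})$ by Lemma A4. Taking $\varepsilon=M\varepsilon_0$ shows that $\beta^{(1)}-\beta_h=O_p(\varepsilon_1)$.

Next consider blocks of length $n\le\sqrt T$, and let $N_k(a,b)$ be the block sums of $Z_t\chi_t(a,b)$. For $\varepsilon\le M\varepsilon_1$, Lemma A3 gives
$$r_T^{-2}\sum_kE|N_k(a,b)-N_k(a_h,\beta_h)|^2\le C\Big(\varepsilon_0+\frac{T^{1/10}h^{17/10}}T+\frac{nh^{7/10}}T\Big)\to0.\tag{A.5}$$
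With Lemma A4, this yields $\widehat\Omega\to_p\Omega(Z)$.

Finally, apply (A.4) with $\varepsilon=M\varepsilon_1$. Since $h^{-2/5}\varepsilon_1=h^{1/5}/\sqrt T=o(r_T^{-1})$,
$$r_T(\widehat\beta-\beta_h)=B\,r_T^{-1}\sum_tZ_t\chi_t+o_p(1),\qquad B=V(Z)H'\Omega(Z)^{-1}.\tag{A.6}$$
Lemma A4 now proves (i).

*Part (ii).* Because $\gamma<2/5$, we can choose $\eta>0$ and a block length $n$ with $h=o(n)$ and $nT^\eta=o(r_T)$. Let $N_k^\circ(a,b)$ omit the last $h$ dates of block $k$.

Under $P$, Lemmas A3 and A4 give
$$r_T^{-1}\sum_kN_k^\circ(a_T,\beta_T)=r_T^{-1}\sum_tZ_t\chi_t-Hr_T(\beta_T-\beta_h)+o_p(1).$$
Since $BH=I$, (A.6) and the argument for (A.5) yield
$$r_T(\widehat\beta-\beta_T)=B\,r_T^{-1}\sum_kN_k^\circ(a_T,\beta_T)+o_p(1),$$
$$r_T^{-2}\sum_kN_k^\circ(a_T,\beta_T)N_k^\circ(a_T,\beta_T)'\xrightarrow{p}\Omega(Z).$$

Both statements remain true with $Z_t$ replaced by $Z_t1\{|Z_t|\le T^\eta\}$, because $Z_t$ has all moments. By contiguity they hold under $Q_T$, as does the consistency of $\widehat V$ and $\widehat f$.

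Under $Q_T$, restriction (1) makes the truncated block sums martingale differences. They are bounded by $nT^\eta=o(r_T)$, so the CLT applies. ∎

### A.3. Auxiliary lemmas

**Lemma A1 (Local limits).**

*(i) For $j$ at least some $j_0$, the density of $\sum_{i<j}c_i'u_{-i}$ is bounded by $Cj^{-1/2}$, and its derivative by $C/j$. Moreover, $\sigma\sqrt hf_h\to\phi(\Phi^{-1}(\tau))$.*

*(ii) Let $k=\lfloor h^{1/3}\rfloor$. Set $u_s^*=u_{h+s}$ for $s>-k$, and draw $u^*_s$ independently for $s\le-k$. Set $D_0=e_0-a_h$. For fixed $j$ and $r$,*
$$\|y_{h+j}-y_j^*\|_r+\|e_j-a_h-D_j\|_r=O(\varrho^k).$$
*If $F$ is a $\mu$-integrable function of $(D_0,(u_s)_{s\le n},u^*)$ for a fixed $n$, then $f^{-1}EF\to\int F\,d\mu$.*

*Proof.* Assumption 1 implies $|Ee^{i\lambda'u_t}|\le(1+|\lambda|^2)^{-\gamma_1}$ for some $\gamma_1>0$. Near zero this follows from the unit variance, and at infinity from the decay condition. In between, the decay condition rules out modulus one.

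Since $|c_i|\ge\sigma/2$ eventually, the sum in (i) has characteristic function bounded by $(1+\sigma^2\xi^2/4)^{-\gamma_1j/2}$ for large $j$. Fourier inversion gives the two bounds. With the ordinary CLT and dominated convergence, it also gives uniform convergence of the standardized density to $\phi$. This proves (i).

The first claim of (ii) follows from (2) and the geometric decay of $\Psi_i$.

For the second, write $e_0=\Xi+\Theta$, where $\Xi=\sum_{s=k+1}^{h-k}c_{h-s}'u_s$. Then $\Xi$ is independent of $((u_s)_{s\le k},u^*)$, and $\Theta=O_p(\sqrt k)$ is a function of those variables. If $p_\Xi$ is the density of $\Xi$,
$$f^{-1}EF=E\int F(v,\cdot)\,f^{-1}p_\Xi(a_h+v-\Theta)\,dv .$$
By the argument for (i), the density ratio is bounded and tends to one in probability for each $v$. Dominated convergence finishes the proof. ∎

**Lemma A2 (Two inequalities).** *Let $I$ be any set of sample dates.*

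*(i) Let $Z$ be admissible with mean zero, and let $U_t$ be a function of $(u_s)_{s>t}$. For $r\ge2$,*
$$\Big\|\sum_{t\in I}Z_tU_t\Big\|_r\le C|I|^{1/2}\max_t\|U_t\|_r .$$

*(ii) Let $\bar U_t\ge1$ be adapted and stationary, with all moments. Let $U_t$ be a function of $e_t$ and $\mathcal F_t$ such that $|U_t|\le\bar U_t1\{|e_t-a|\le\varepsilon\bar U_t\}$, where $T^{-1/2}\le\varepsilon\le1$. Then, uniformly in $a$,*
$$\Big\|\sum_{t\in I}(U_t-E_tU_t)\Big\|\le C|I|^{1/2}\big(\sqrt{f\varepsilon}+T^{1/20}\varepsilon\big).$$

*Proof.* (i) Write $Z_t=\sum_{i\ge0}Z_{t,i}$, where
$$Z_{t,i}=E[Z_t\mid u_{t-i},\dots,u_t]-E[Z_t\mid u_{t-i+1},\dots,u_t].$$
Lipschitz continuity gives $\|Z_{t,i}\|_r\le C\varrho^i$. For each $i$, the products $Z_{t,i}U_t$ are martingale differences in reverse time, and their two factors are independent. Burkholder's and Minkowski's inequalities bound the norm of their sum by $C\varrho^i|I|^{1/2}\max_t\|U_t\|_r$. Sum over $i$.

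(ii) Let $\tilde U_t=U_t-E_tU_t$. Then $E|\tilde U_t|^r\le Cf\varepsilon$ for each $r\ge1$. Covariances vanish at lags $j\ge h$, and they are $O(f\varepsilon)$ at lags $j<j_0$.

For $j_0\le j<h$, the density of $e_{t+j}$ given $\mathcal F_{t+h}$ is at most $Cj^{-1/2}$. Therefore
$$|E\tilde U_t\tilde U_{t+j}|\le C\varepsilon j^{-1/2}E\big[|\tilde U_t|\bar U_{t+j}^2\big]\le C\varepsilon j^{-1/2}(f\varepsilon)^{9/10},$$
by Hölder's inequality. These bounds sum to at most $C\varepsilon^2(f\varepsilon)^{-1/10}\le C\varepsilon^2T^{1/10}$. ∎

**Lemma A3 (Linearization).** *Let $Z$ be admissible with mean zero. Suppose $|a-a_h|\le M\varepsilon_0$ and $|b-\beta_h|\le\varepsilon$, where $T^{-1/2}\le\varepsilon\le M\varepsilon_0$. For $l\in\{0,1\}$ and any set $I$ of sample dates,*
$$\Big\|\sum_{t\in I}Z_t\big\{\psi_{t+l}(a,b)-\psi_{t+l}+f\,(b-\beta_h)'x_{t+l}\big\}\Big\|\le C|I|^{1/2}\big(\sqrt{f\varepsilon_0}+T^{1/20}\varepsilon\big).$$

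*Proof.* First move the intercept. The difference $\psi_{t+l}(a,\beta_h)-\psi_{t+l}$ depends only on future shocks and has second moment $O(f\varepsilon_0)$. Lemma A2(i) applies to it.

Next move the slope. Lemma A2(ii) bounds the centered sum of $Z_t\{\psi_{t+l}(a,b)-\psi_{t+l}(a,\beta_h)\}$. By Lemma A1(i), the conditional mean of each term is $-fZ_t(b-\beta_h)'x_{t+l}$ plus an error of norm $O(\varepsilon\varepsilon_0/h)=O(\varepsilon T^{-1/2})$. These errors sum to at most $C|I|^{1/2}\varepsilon$. ∎

**Lemma A4 (Block sums).** *Let $Z$ be admissible with mean zero, and let the block length satisfy $h=o(n)$ and $n\le\sqrt T$. Let $N_k$ be the block sums of $Z_t\chi_t$. Then*
$$r_T^{-2}\sum_kN_kN_k'\xrightarrow{p}\Omega(Z),\qquad r_T^{-1}\sum_kN_k\xrightarrow{d}N(0,\Omega(Z)).$$
*Omitting the last $h$ dates of each block changes both quantities by $o_p(1)$. In addition,*
$$T^{-1/2}\sum_tx_t\psi_t\xrightarrow{d}N\big(0,\tau(1-\tau)\operatorname{LRV}(x_t)\big).$$

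*Proof.* Under the coupling of Lemma A1, $1\{e_j\le a_h\}$ and $1\{D_j\le0\}$ can differ only if $|e_j-a_h|\le h^{-2}$ or the coupling error exceeds $h^{-2}$. This has probability $O(h^{-2})$. Lemma A1(ii) and the Cauchy–Schwarz inequality then give $E\chi_0^2=O(f)$ and
$$f^{-1}E[Z_0Z_j'\chi_0\chi_j]\to\int Z_0Z_j'\chi_0^*\chi_j^*\,d\mu .$$

For $j\ge1$, the expectation is unchanged if $Z_j$ is replaced by $\sum_{i\ge j}Z_{j,i}$, because $Z_0$ is centered and independent of later shocks. By Cauchy–Schwarz and independence, it is therefore at most $Cf\varrho^j$ in norm. Hence $(nf)^{-1}EN_kN_k'\to\Omega(Z)$.

Lemma A2(i) gives $E|N_k|^4\le Cn^2f$. Replacing $Z_t$ by $\sum_{i\le h}Z_{t,i}$ preserves this bound, changes $N_k$ by $O(\varrho^h\sqrt{nf})$ in $L^2$, and makes the block sums 1-dependent. Their normalized sum of squares then has variance $O(n/(Tf))\to0$. This proves the first limit. A final incomplete block is negligible.

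By Lemma A2(i), omitting the last $h$ dates of each block has relative effect $O_p(\sqrt{h/n})$. The shortened sums are martingale differences, and their normalized fourth moments sum to $O(n/(Tf))$. The CLT gives the second limit.

The same proof applies to $x_t\psi_t$, with $f$ replaced by one. In that case $E[x_0x_j'\psi_0\psi_j]\to\tau(1-\tau)E[x_0x_j']$, because $P(\psi_0\ne\psi_j)\to0$. ∎

For a stationary, adapted, square-integrable scalar process $z_t$ and $\xi\ne0$, define
$$\Gamma_\xi(z)=\sum_{j\in\mathbb Z}E\big[z_0z_je^{i\xi(D_j-D_0)}\big],\qquad \mathcal E(z)=\frac1{2\pi}\int\frac{\Gamma_\xi(z)}{\xi^2}\,d\xi .$$
Integrating out $u^*$ bounds the $j$th term by
$$\|z\|^2\prod_{i<|j|}(1+\xi^2|c_i|^2)^{-\gamma_1}.\tag{A.7}$$
So $\Gamma_\xi(z)$ is the limit of $n^{-1}E\big|\sum_{t=1}^nz_te^{i\xi(D_t-D_0)}\big|^2$, and it is nonnegative. It follows that $\mathcal E^{1/2}$ is a seminorm with values in $[0,\infty]$.

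**Lemma A5 (Fourier formula).** *For scalar admissible $Z$, $\Omega(Z)=\mathcal E(\Delta Z)\ge\|\Delta Z\|^2/C$.*

*Proof.* Center $Z$ and put $\Upsilon_t=e^{i\xi(D_t-D_0)}$. Plancherel's theorem in $D_0$ gives
$$\int\chi_0^*\chi_j^*\,dD_0=\frac1{2\pi}\int\overline{(\Upsilon_0-\Upsilon_1)}\,(\Upsilon_j-\Upsilon_{j+1})\,\frac{d\xi}{\xi^2}.$$

Multiply by $Z_0Z_j$ and take expectations. As in Lemma A4, the expected numerator is at most $C\varrho^{|j|}\min(1,\xi^2)$ in modulus. We may therefore sum over $j$ inside the integral. The sum is the long-run variance of $Z_t(\Upsilon_t-\Upsilon_{t+1})$, which equals $\Gamma_\xi(\Delta Z)$ by summation by parts.

Since $c_0\ne0$, (A.7) gives $\Gamma_\xi(z)\ge\|z\|^2/2$ for all large $|\xi|$. This proves the inequality. By ergodicity, $\Delta Z=0$ only for constant $Z$. ∎

## Appendix B. Proofs of Theorems 2 and 3

The shocks are now Gaussian. Let $W$ be a bounded $C^2$ vector field with bounded derivatives, evaluated at $u\sim N(0,I_K)$, and let $\dot W$ be its Jacobian. Put $\mathcal S(W)=u'W-\operatorname{tr}\dot W$. For bounded smooth $F$ with bounded gradient, integration by parts gives
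$$E[\mathcal S(W)F]=E[W'\nabla F],\qquad E\,\mathcal S(W)^2=E\big[|W|^2+\operatorname{tr}(\dot W^2)\big].\tag{B.1}$$

A *local field* is a $C^2$ function $G(v,\omega)\in\mathbb R^K$, where $\omega=(y^*_{-n},\dots,y^*_0,u_{-n},\dots,u_n)$ for some $n$. The function and its first two derivatives must be bounded by a multiple of
$$\min\{1,(1+|\omega|)/(1+|v|)\}.$$
Write $G_0=G(D_0,\omega)$, and let $G_t$ be its time shift. Local fields form a linear space that is closed under lags.

In the limit model, $\mathcal S$ acts on the variable $u_0^*$, with $D_{-1}$ and all other shocks held fixed. Define
$$s(G)=\mathcal S\big(A(L)\Delta G_0\big),\qquad J(G)=\int s(G)^2d\mu,\qquad \Lambda(G)=E[\nu_1'G(0,\omega)\mid\mathcal F_0].$$
Here $J(G)$ will be the information cost of the displacement $G$, and $\Lambda(G)$ its effect on the conditional quantile.

### B.1. Proof of Theorem 2

Fix $\delta$ and $\eta\in(0,1)$. By Lemma B3 there is a local field with
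$$J(G)\le\delta'\mathcal I\delta+\eta,\qquad\|\Lambda(G)-\delta'x_0\|\le\eta .$$
Write $\kappa=1/r_T$, and note that $T\kappa^4\asymp h/T$.

*Step 1: an alternative that satisfies (1) exactly.* Draw $y$ from $P$. Let $G_{t,h}=G(e_t-a_h,\omega_{t,h})$, where
$$\omega_{t,h}=(y_{t+h-n},\dots,y_{t+h},u_{t-n},\dots,u_{t+n}).$$
Let $\tilde e_t=e_t-a_h+\kappa\nu_1'G_{t,h}$, and let $m_t$ be its conditional $\tau$-quantile given $\mathcal F_t$.

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ supported in $[-2,2]$, with $\vartheta(0)=1$ and $|\vartheta'|\le1$. Define the new data by $\tilde y_t=y_t+\Delta\zeta_t$, with regressors $\tilde x_t$. Here $\zeta_t=0$ for $t<p+h$. For $t\ge p$, define recursively
$$\lambda_t=\kappa\delta'x_t-m_t+\nu_1'\zeta_t+(\beta_h+\kappa\delta)'(\tilde x_t-x_t),$$
$$\zeta_{t+h}=\kappa G_{t,h}+\nu_1\lambda_t\vartheta_t(\tilde e_t-m_t),$$
where $\vartheta_t=\vartheta$ if $|\lambda_t|\le1/2$, and $\vartheta_t\equiv1$ otherwise. Let $Q_T$ be the law of $\tilde y$.

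For large $T$, and given the past, the map $y_{t+h}\mapsto\tilde y_{t+h}$ is a composition of two diffeomorphisms. The first adds $\kappa G_{t,h}$, whose derivative is $O(\kappa)$. The second is an increasing map of the first coordinate. Hence $y$ and $\tilde y$ generate the same filtration, and $\tilde e_t$ has a continuous conditional distribution.

Since $\tilde w_t=w_t+\nu_1'(\zeta_{t+h}-\zeta_t)$, substitution gives
$$\tilde w_t-a_h-(\beta_h+\kappa\delta)'\tilde x_t=(\tilde e_t-m_t)+\lambda_t\{\vartheta_t(\tilde e_t-m_t)-1\}.$$
The right side is strictly increasing in $\tilde e_t-m_t$ and vanishes at zero. So (1) holds under $Q_T$ at $(a_h,\beta_h+\kappa\delta)$.

*Step 2: the correction is small.* Let $g=\nu_1'G$, and let $p_e$ be the density of $e_0$. For fixed $r$,
$$P(\tilde e_0\le\kappa r\mid\mathcal F_0)-\tau=\kappa\int p_e(a_h+\kappa v)\Big[P\big(v+g(\kappa v,\omega_{0,h})\le r\mid\mathcal F_0,\,e_0=a_h+\kappa v\big)-1\{v\le0\}\Big]dv .$$
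The integrand vanishes outside a fixed compact set.

The variables $(\omega_{0,h},e_0)$ are jointly Gaussian, with $\operatorname{Cov}(\omega_{0,h},e_0)=O(1)$, $\operatorname{Var}(e_0)\asymp h$ and $a_h=O(\sqrt h)$. So the conditional law of $\omega_{0,h}$ in the integrand converges almost surely to that of $\omega$ given $\mathcal F_0$.

By bounded convergence, the display equals $\kappa f\{r-\Lambda(G)+o(1)\}$ almost surely. Hence $m_0/\kappa\to\Lambda(G)$ almost surely. Since $|m_0|\le\kappa\sup|g|$, the convergence also holds in every $L^r$.

Consider the auxiliary recursion that always uses $\vartheta_t=\vartheta$. Its correction term vanishes unless $|e_t-a_h|\le3$. This event is independent of $\mathcal F_t$ and has probability $O(f)$. Lemma A1(ii) also gives $\|G_{t,h}\|_r\to0$. Thus, for $r\ge2$,
$$\|\zeta_{t+h}\|_r\le o(\kappa)+Cf^{1/r}\|\lambda_t\|_r,$$
$$\|\lambda_t\|_r\le\kappa\|\delta'x_0-\Lambda(G)\|_r+o(\kappa)+C\max_{s\le t}\|\zeta_s\|_r .$$
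Because $f\to0$, these inequalities imply
$$\max_t\|\lambda_t\|\le\kappa\{\eta+o(1)\},\qquad\max_t\|\lambda_t\|_8=O(\kappa).\tag{B.2}$$

In particular, $\max_t|\lambda_t|\to_p0$. The two recursions therefore coincide with probability tending to one, and we may use the auxiliary one below.

*Step 3: the likelihood ratio.* We have $A(L)\tilde y_t=u_t+v_t$, with $v_t=A(L)\Delta\zeta_t$. Let $\dot v_t=\partial v_t/\partial u_t'$. By the change-of-variables formula, the log likelihood ratio at $\tilde y$ is
$$\ell_T=\sum_t\big\{u_t'v_t+\tfrac12|v_t|^2-\log\det(I+\dot v_t)\big\}.$$

Split $v_t=v_t^G+v_t^\vartheta$ according to the two terms of $\zeta$. By (B.2),
$$\sum_tE\big(|v_t^\vartheta|^2+|\dot v_t^\vartheta|^2\big)\le CTf\max_t\|\lambda_t\|^2\le C\eta^2+o(1),\tag{B.3}$$
where $C$ does not depend on $G$. By Lemma A1(ii), the same sum for $v^G$ is $O(1)$.

The fourth moments of $v_t$, $\dot v_t$ and $\mathcal S(v_t)$ are $O(\kappa^4)$. Hence $\max_t|\dot v_t|$ and $\sum_t|\dot v_t|^3$ are $o_p(1)$. Expanding the determinant gives
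$$\ell_T=\sum_t\mathcal S(v_t)+\frac12\sum_t\big\{|v_t|^2+\operatorname{tr}(\dot v_t^2)\big\}+o_p(1).$$

By (B.1), applied conditionally on $\mathcal F_{t-1}$, the $\mathcal S(v_t)$ are martingale differences. For the same reason, the second sum differs from $\sum_t\mathcal S(v_t)^2$ by a martingale, whose variance is $O(T\kappa^4)\to0$.

Now consider $v^G$. By Lemma A1(ii) and the Lipschitz continuity of $G$ and its derivative,
$$E\,\mathcal S(v_t^G)^2=\kappa^2f\{J(G)+o(1)\}$$
at all dates after $p+h+d$. The earlier dates contribute $o(1)$ in total.

Truncate the moving averages in $\omega_{t,h}$ after $h$ lags. This changes $\sum_t\mathcal S(v_t^G)^2$ by $O(\varrho^h/f)$ in $L^1$, and it makes the summands $O(h)$-dependent. The truncated sum has variance $O(Th\kappa^4)=O(h^2/T)\to0$. So $\sum_t\mathcal S(v_t^G)^2\to_pJ(G)$, and the CLT gives
$$\sum_t\mathcal S(v_t^G)\xrightarrow{d}N(0,J(G)).$$

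By (B.1), (B.3) and Cauchy–Schwarz, the terms involving $\mathcal S(v_t^\vartheta)$ have total $L^1$ norm at most $C\eta+o(1)$. Again $C$ does not depend on $G$, because $J(G)\le\delta'\mathcal I\delta+1$.

Take a sequence $\eta\downarrow0$ along which $J(G)$ converges, to $J\le\delta'\mathcal I\delta$ say. Let $\eta$ move along this sequence sufficiently slowly with $T$. Then $\ell_T\to_dN(J/2,J)$ under $Q_T$. By Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4 and Example 6.5), $Q_T$ and $P$ are mutually contiguous.

*Step 4: consequences.* The Neyman–Pearson lemma now shows that, for any events $E_T$,
$$\liminf_TQ_T(E_T)\ge\pi\quad\Longrightarrow\quad\liminf_TP(E_T)\ge\Phi\big(\Phi^{-1}(\pi)-\sqrt J\big).\tag{B.4}$$
It also shows that the two error probabilities of any test sum to at least $2\Phi(-\sqrt J/2)+o(1)$.

Take $\delta=\pm kV^*\nu/s^2$, so that $\nu'\delta=\pm k$ and $\sqrt J\le k/s$.

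For (b), apply (B.4) with $\pi=1/2$ to the two events $\{\pm r_T\nu'(\check\beta-\beta_h)\ge k\}$.

For (c), apply (B.4) with $\pi=1-\alpha$ to the event that the set contains $\nu'\beta_T$.

For (a), use $2\delta$ and the test that selects the parameter value nearer to $\nu'\check\beta$. ∎

### B.2. Proof of Theorem 3

The listed trigonometric functions are linearly independent. Together with the constants, they span a dense subspace of $L^2(\mathcal F_0)$.

By Lemmas A5 and B1, $\Omega(Z)\le C\|Z\|^2$. The objective in (3) is therefore continuous in $L^2$, and its supremum over the span of $Z^{(m)}$ increases to $\delta'\mathcal I\delta$.

Thus $H'\Omega^{-1}H\to\mathcal I$ along $Z^{(m)}$. In particular, $H$ has full column rank for large $m$, and $V(Z^{(m)})\to V^*$. ∎

### B.3. Auxiliary lemmas

Identify each $z\in L^2(\mathcal F_0)$ with the stationary process that it generates.

**Lemma B1 (Differenced instruments suffice).** *For all $Z\in L^2(\mathcal F_0)$, $\mathcal E(\Delta Z)\le C\|Z\|^2$. For all $z\in L^2(\mathcal F_0)$,*
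$$2E[z\,x_0'\delta]-\mathcal E(z)\le\delta'\mathcal I\delta .$$

*Proof.* For $\xi\ne0$, let $\varphi=e^{-\sigma^2\xi^2/2}$. Let $R^\xi z$ be the stationary solution of
$$R_t=z_t+\varphi e^{i\xi c_\infty'u_t}R_{t-1}.\tag{B.5}$$

*An equivalent norm.* Let $S_j$ be the partial sums of $c_\infty'u_t$, with $S_0=0$. Put $\gamma_j=E[z_0z_je^{-i\xi S_j}]$ and $\sigma_j^2=\operatorname{Var}(\sum_{t=1}^{|j|}y_{1,t})$. For real $z$, direct expansion gives
$$\Gamma_\xi(z)=\sum_je^{-\xi^2\sigma_j^2/2}\gamma_j,\qquad(1-\varphi^2)\|R^\xi z\|^2=\sum_j\varphi^{|j|}\gamma_j .\tag{B.6}$$

For some constant $s_0$, $\sigma_j^2=\sigma^2|j|+s_0+O(\varrho^{|j|})$. So for $0<|\xi|\le1$,
$$\Gamma_\xi(z)=e^{-s_0\xi^2/2}(1-\varphi^2)\|R^\xi z\|^2+O(\xi^2)\|z\|^2 .$$
For $|\xi|>1$, (A.7) gives $\Gamma_\xi(z)\le C\|z\|^2$. Therefore
$$\mathcal E(z)+\|z\|^2\asymp\int_{|\xi|\le1}\|R^\xi z\|^2d\xi+\|z\|^2.\tag{B.7}$$

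*Two bounds for $0<|\xi|\le1$.* We always have $\|R^\xi z\|\le\|z\|/(1-\varphi)$. If $E_{-1}z_0=0$, then (B.5) gives more:
$$(1-\varphi^2)\|R\|^2=\|z\|^2+2\varphi\operatorname{Re}E\big[\bar z_0(e^{i\xi c_\infty'u_0}-1)R_{-1}\big]\le\|z\|^2+2\sigma|\xi|\,\|z\|\,\|R\|.$$
In that case $\|R\|\le C\|z\|/|\xi|$. Splitting a general, possibly complex, $z$ into its innovation and its predictable part yields
$$\|R^\xi z\|\le C\big(|\xi|^{-1}\|z\|+\xi^{-2}\|E_{-1}z\|\big).\tag{B.8}$$

Let $\theta_t^\xi=1-\varphi e^{i\xi c_\infty'u_t}$. This variable is independent of $\mathcal F_{t-1}$, with $\|\theta^\xi\|\le C|\xi|$ and $|E\theta^\xi|\le C\xi^2$. We have
$$R^\xi\Delta Z=Z-R^\xi(\theta^\xi LZ),$$
so (B.8) gives
$$\|R^\xi\Delta Z\|\le C\|Z\|.\tag{B.9}$$
With (B.7), this proves the first claim.

*The cutoff.* For the second claim, we may assume $\mathcal E(z)<\infty$. Then
$$\Theta_\ell:=\int_{|\xi|\le\ell}\|R^\xi z\|^2d\xi\to0\qquad\text{as }\ell\downarrow0 .$$
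Define
$$Z^\ell=\frac1\ell\int_{\ell/2\le|\xi|\le\ell}R^\xi z\,d\xi .$$
This variable is real and adapted, and $\|Z^\ell\|^2\le\Theta_\ell/\ell$. By (B.5),
$$z_t^\ell:=z_t-\Delta Z_t^\ell=\frac1\ell\int_{\ell/2\le|\xi|\le\ell}\theta_t^\xi\,(R^\xi z)_{t-1}\,d\xi .$$
Hence $\|z^\ell\|^2\le C\ell\Theta_\ell$ and $\|E_{-1}z^\ell\|^2\le C\ell^3\Theta_\ell$. Now (B.8) and (B.9) give, respectively,
$$\int_{\ell<|\xi|\le1}\|R^\xi z^\ell\|^2d\xi\le C\Theta_\ell,$$
$$\int_{|\xi|\le\ell}\|R^\xi z^\ell\|^2d\xi\le2\Theta_\ell+C\ell\|Z^\ell\|^2\le C\Theta_\ell .$$

By (B.7), $\Delta Z^\ell\to z$ both in $L^2$ and in the seminorm $\mathcal E^{1/2}$. Admissible instruments are dense in $L^2(\mathcal F_0)$. By the first claim, we may replace $Z^\ell$ by admissible approximations without losing either convergence. Lemma A5 and (3) finish the proof. ∎

**Lemma B2 (Local fields suffice).** *For every $z\in L^2(\mathcal F_0)$,*
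$$\sup_G\{2E[z\Lambda(G)]-J(G)\}\ge\mathcal E(z).$$

*Proof.* Consider fields $W_0=\sum_l\alpha_l(D_{-1})B_l$ with finitely many terms. Each $\alpha_l$ is a real Schwartz function whose transform $\hat\alpha_l(\xi)=\int\alpha_l(v)e^{i\xi v}dv$ has compact support away from zero. Each $B_l$ is a smooth, compactly supported, $\mathbb R^K$-valued function of finitely many $u_s$ and finitely many $u^*_s$ with $s\le0$.

Such a $W$ is a local field, and so is
$$G^N_0=\sum_{j<N}(1-j/N)\,C_jW_{-j}.$$

*The cost.* Since $A(L)\Delta\sum_jC_jL^j=I$ and the $C_j$ are bounded,
$$A(L)\Delta G_0^N=W_0+\sum_{j=1}^{N+d}O(1/N)\,W_{-j}.$$
The last sum does not involve $u_0^*$, so $\mathcal S$ preserves its $L^2(\mu)$ norm.

That norm tends to zero, because $\int|W_0||W_{-j}|d\mu\to0$ as $j\to\infty$. To see this, approximate $W_0$ in $L^2(\mu)$ by $W_01\{|D_0|\le M\}$, and note that
$$\mu(|D_0|\le M,\ |D_{-j}|\le M)\le2M\Pr(|D_0-D_{-j}|\le2M)\to0 .$$
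With $\hat s(\xi)=\sum_l\hat\alpha_l(\xi)\mathcal S(B_l)$, Plancherel's theorem now gives
$$J(G^N)\to\frac1{2\pi}\int E|\hat s(\xi)|^2d\xi.\tag{B.10}$$

*The effect on the quantile.* Let $\Xi_j=D_j-D_{-1}$, so that $\partial\Xi_j/\partial u_0^*=c_j$. After a time shift by $j$, the $j$th term of $E[z\Lambda(G^N)]$ is $(1-j/N)$ times
$$\sum_lE\big[z_j\,c_j'B_l\,\alpha_l(-\Xi_j)\big]=\frac1{2\pi}\int E\big[\hat s(\xi)\,z_je^{i\xi\Xi_j}\big]\frac{d\xi}{i\xi}.$$
The equality uses Fourier inversion and the first identity in (B.1).

Let $E_t^*$ denote expectation given all of $u$ and $(u_s^*)_{s\le t}$. Put
$$M_\xi=\sum_{j\ge0}z_j(E_0^*-E_{-1}^*)e^{i\xi\Xi_j}.$$
Because $|E_0^*e^{i\xi\Xi_j}|=\exp(-\tfrac12\xi^2\sum_{i<j}|c_i|^2)$, this series converges geometrically in $L^2$, uniformly for $\xi$ away from zero. Since $E_0^*\hat s=\hat s$ and $E_{-1}^*\hat s=0$,
$$E[z\Lambda(G^N)]\to\frac1{2\pi}\int E\big[\hat s(\xi)M_\xi\big]\frac{d\xi}{i\xi}.\tag{B.11}$$

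Next, $E|M_\xi|^2=\Gamma_\xi(z)$. Indeed, $z_te^{i\xi D_t}$ is stationary when $e^{i\xi D_0}$ is given an independent uniform phase. Its conditional means are summable in $L^2$ by the bound just used. It is therefore a martingale difference plus a telescoping term (Gordin, 1969), and the martingale difference at date zero is $e^{i\xi D_{-1}}M_\xi$.

*Optimization.* The variables $\mathcal S(B)$ span a dense subspace of the square-integrable functions $F$ of $(u,(u^*_s)_{s\le0})$ with $E^*_{-1}F=0$. To see this, note that a function orthogonal to all of them has zero distributional gradient in $u_0^*$. It then equals its conditional mean under $E^*_{-1}$, which is zero.

Fix $M>1$, and note that $M_{-\xi}=\overline{M_\xi}$. We can therefore let $\hat s$ approach $\overline{M_\xi/(i\xi)}$ in $L^2$ on $\{1/M<|\xi|<M\}$, while keeping its support in that set. By (B.10) and (B.11), the supremum in the lemma is at least
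$$\frac1{2\pi}\int_{1/M<|\xi|<M}\Gamma_\xi(z)\,\xi^{-2}d\xi .$$
Let $M\to\infty$. ∎

**Lemma B3 (Nearly least favorable fields).** *For every $\delta$ and $\eta>0$, there is a local field with $J(G)\le\delta'\mathcal I\delta+\eta$ and $\|\Lambda(G)-\delta'x_0\|\le\eta$.*

*Proof.* Write $X=\delta'x_0$ and fix $N>0$. In $L^2(\mu)\oplus L^2(\mathcal F_0)$, project $(0,\sqrt NX)$ onto the closure of the linear space of pairs $(s(G),\sqrt N\Lambda(G))$. Call the projection $(\bar s,\sqrt N\bar\Lambda)$. Put $\bar J=\int\bar s^2d\mu$ and $z=N(X-\bar\Lambda)$.

Orthogonality of the residual gives
$$E[z\Lambda(G)]=\int\bar s\,s(G)\,d\mu\quad\text{for all }G,\qquad E[z\bar\Lambda]=\bar J .$$
The first identity and Lemma B2 give $\mathcal E(z)\le\bar J$. The second identity and Lemma B1 then give
$$\bar J+2N\|X-\bar\Lambda\|^2=2E[zX]-\bar J\le2E[zX]-\mathcal E(z)\le\delta'\mathcal I\delta .$$
Take $N$ large, and choose a local field whose pair is close to the projection. ∎

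## Appendix C. Proof of Proposition 2

For $Z_t=u_t$ we have $H=1$, and only the term $j=0$ of $\Omega(Z)$ is nonzero. Thus
$$V(x)=E|D_1-D_0|=E|u_1^*-u_1|=2/\sqrt\pi .$$

For the lower bound, let $z=\Delta Z$ with $Z$ admissible, and let $R=R^\xi z$. Here $\sigma_j^2=|j|$, so (B.6) gives $\Gamma_\xi(z)=(1-e^{-\xi^2})\|R\|^2$ for every $\xi\ne0$.

Taking expectations in (B.5) gives $ER=0$. Multiplying (B.5) by $u_0$ then gives $E[R_0u_0]=E[z_0u_0]$. Hence $\|R\|^2\ge(E[z_0u_0])^2$, and
$$\Omega(Z)\ge\frac{(E[z_0u_0])^2}{2\pi}\int\frac{1-e^{-\xi^2}}{\xi^2}\,d\xi=\frac{(E[z_0u_0])^2}{\sqrt\pi}.$$
By (3), $\mathcal I\le\sqrt\pi$. ∎
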